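# NONCONVERGENCE OF RECYCLED EIGENVECTORS IN RESTARTED GMRES FOR POSITIVE DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgan's GMRES method with eigenvectors adds $k$ harmonic Ritz vectors to a Krylov subspace of dimension $m$ and updates them at every restart. We prove a limit on what the updating achieves once the right-hand side changes. Let the matrix be real symmetric positive definite, with simple eigenvalues and order $n>k+5mk$, and let the arithmetic be exact. For almost every pair of right-hand sides, the vectors converge to the $k$ lowest eigenvectors if the first system is iterated indefinitely. But if they are passed to the second system after any sufficiently large number of runs, their span stays a positive distance from that eigenspace forever. For a generic spectrum and an open set of right-hand sides, infinitely many runs remove $m+1$ of the $n-k$ components of a small eigenvector error and leave the others nearly unchanged.

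**Key words.** GMRES, harmonic Ritz vectors, subspace recycling, multiple right-hand sides, lower bounds

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction.

Morgan [4] accelerates restarted GMRES for $Ax=b$ by adding approximate eigenvectors to the subspace. His bound for one approximate eigenvector [4, Theorem 2] has an error term proportional to $\tan\psi$, where $\psi$ is the angle to the true eigenvector. The vectors are recomputed after each run, that is, at each restart. So one may hope that $\psi$ tends to zero, also when the vectors are inherited from an earlier system as in [4, Example 8]. We show that for large positive definite matrices with simple eigenvalues, accurate inherited vectors almost never converge.

The rest of this section reviews earlier work. Section 2 gives estimates for the runs, and §3 studies runs near the exact eigenvectors. The three main theorems are in §4. Examples follow in §5, and §6 considers Morgan's test for discarding the vectors.

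For a single right-hand side, the augmented subspace is itself a Krylov subspace [5], [2]. This connects the method with Sorensen's implicitly restarted eigenvalue iteration [10] and leads to GMRES-DR [6]. A new right-hand side destroys this structure. One can then keep updating the vectors, as in [4] and in the related method GCRO-DR [8]. One can also hold them fixed, as do Morgan and Wilcox [7], who observe that it can pay to solve the first system beyond its tolerance. The analyses in [9], [2] describe the residual obtained from a given augmenting space; see [11] for a survey. We know of no earlier theorem that decides whether inherited vectors converge under updating.

Our proofs build on the asymptotic theory of restarted methods for symmetric matrices. Forsythe [3] showed, for restarted conjugate gradients, that limiting residual directions involve at most $2m$ eigenvalues. The residual ratios of restarted GMRES are monotone [12]. Zhuk proved that the restart polynomials converge along even and along odd runs; see [1, Lemma 2.1]. Colbrook, Stepaniants, and Townsend [1] showed that the residual directions themselves need not converge, so we cannot assume that they do. Lemma 3 extends Zhuk's theorem to the augmented method, and Step 2 of Lemma 6 adapts an argument from [1, Lemma 3.3].

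The reason for the failure is that the vectors are corrected only from Krylov subspaces of the residual. The residual concentrates on a few eigenvalues, and the error at the other eigenvalues is then out of reach.

## 2. Estimates for the runs.

Throughout, $A$ is real symmetric with eigenvalues $0<\lambda_1<\dots<\lambda_n$ and orthonormal eigenvectors $z_i$. Also $m,k\ge1$, $n\ge m+k+1$, and the arithmetic is exact. In proofs we scale so that $\lambda_n=1$. Put
$$Z=[z_1,\dots,z_k],\qquad \mathcal Z=\operatorname{range}Z,\qquad a=\lambda_{k+1},\qquad \mathcal K_l(r)=\operatorname{Span}\{r,\dots,A^{l-1}r\}.$$
Components and rows refer to the basis $z_i$. Matrices carry the Frobenius norm. For a polynomial, $\|g\|$ is the sum of the moduli of its coefficients.

The iteration starts from $r_0=b$ and a $k$-dimensional space $\mathcal Y_0$.

ONE RUN

1. *Subspace:* Let $\mathcal S_j=A(\mathcal Y_j+\mathcal K_m(r_j))$, with orthogonal projector $P_j$.
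2. *Minimum residual:* Let $r_{j+1}=(I-P_j)r_j$.
3. *New vectors:* Let $A\mathcal Y_{j+1}$ be spanned by the Ritz vectors of $A^{-1}$ in $\mathcal S_j$ for the $k$ largest Ritz values.

Step 3 is equation (14) of [4]. Let $C_j$ be an orthonormal basis of $A\mathcal Y_j$ such that $C_j^TA^{-1}C_j=\Theta_j^{-1}$ is diagonal. The entries $\theta_1\le\dots\le\theta_k$ of $\Theta_j$ are the harmonic Ritz values.

We call a space $\mathcal Y$ *admissible* if $\theta_k<a$. Then $A\mathcal Y$ meets $\mathcal Z^\perp$ trivially, so
$$A\mathcal Y=\operatorname{range}(Z+X),\qquad Z^TX=0,$$
for a unique *error matrix* $X$. Convergence of $\mathcal Y_j$ to $\mathcal Z$ means $X_j\to0$. For $k=1$ we have $\|X\|\le(\lambda_n/\lambda_1)\tan\psi$, so a lower bound on $\|X\|$ also bounds this factor in Morgan's error term.

With $D=\operatorname{diag}(\lambda_l^{-1}-a^{-1})_{l\le k}$, admissibility says that $D-X^T(a^{-1}I-A^{-1})X$ is positive definite. Hence the admissible $X$ form a convex open set containing $0$. On this set define $\Delta$ by
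$$1+\Delta=\prod_{l=1}^k\frac{\lambda_l^{-1}-a^{-1}}{\theta_l^{-1}-a^{-1}}
=\frac{\det D\,\det(I+X^TX)}{\det\big(D-X^T(a^{-1}I-A^{-1})X\big)}.\tag{1}$$
Thus $\Delta=O(\|X\|^2)$ as $X\to0$. Finally, let
$$u_j=\frac{r_j}{\|r_j\|},\quad \rho_j=\frac{\|r_{j+1}\|}{\|r_j\|},\quad \beta_j=\|Z^Tu_j\|,\quad R_j=A^{-1}C_j\Theta_j-C_j,\quad \delta_j=\|P_jR_j\|.$$

The letters $K,c$ denote positive constants that may change from line to line. They may depend on $A,m,k$, an upper bound for $\Delta_0$, and the number $s$ below, but not on $j$. Restrictions to $j\ge1$ serve only to ensure $r_j\perp A\mathcal Y_j$.

LEMMA 1. (a) *For any start, each $\theta_l$ is nonincreasing and at least $\lambda_l$, and $\sum\delta_j^2<\infty$.*

(b) *If $\mathcal Y_0$ is admissible, then so is every $\mathcal Y_j$, the $\Delta_j$ are nonincreasing, and*
$$\|X_j\|^2\le\Delta_j,\qquad \sum_j\delta_j^2\le\Delta_0,\qquad \|(I-C_jC_j^T)C_{j+1}\|\le K\delta_j .$$
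*In particular, either $X_j\to0$ or $\inf_j\|X_j\|>0$.*

(c) *For an admissible start, $j\ge1$, and $\deg g\le m$, we have $\beta_j\le\|X_j\|$ and $\|C_j^Tg(A)u_j\|\le m\delta_j\|g\|$.*

*Proof.* Since $A\mathcal Y_j\subset\mathcal S_j$, the monotonicity statements follow from interlacing. Interlacing also shows that the discarded Ritz values are at most $1/a$. So step 3 is unambiguous for an admissible start.

Complete $C_j$ to an orthonormal basis $[C_j,C_\perp]$ of $\mathcal S_j$, and put $F=C_\perp^TR_j$. Then $\|F\|=\delta_j$. The compression of $A^{-1}$ to $\mathcal S_j$ has first block column $\binom IF\Theta_j^{-1}$. Its Schur complement is positive semidefinite, so the compression dominates $\binom IF\Theta_j^{-1}(I\ \ F^T)$. Comparing the products of the $k$ largest eigenvalues gives
$$\det\Theta_j/\det\Theta_{j+1}\ge\det(I+F^TF)\ge1+\delta_j^2 .$$
Therefore $1+\sum\delta_j^2\le\det\Theta_0/(\lambda_1\cdots\lambda_k)$. In the admissible case this is at most $1+\Delta_0$, because the $l$th factor in (1) is at least $\theta_l/\lambda_l$.

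Next compress the inequality $A^{-1}-a^{-1}I\preceq ZDZ^T$ by $C_j$ and take determinants. The result is
$$1+\Delta_j\ge\det(Z^TC_j)^{-2}=\det(I+X_j^TX_j)\ge1+\|X_j\|^2 .$$
If $\inf\|X_j\|=0$, monotonicity gives $\Delta_j\to0$, and hence $X_j\to0$.

Let $V$ contain the discarded orthonormal Ritz vectors, with their Ritz values in the diagonal matrix $M$. Then $V^TR_j=MV^TC_j\Theta_j-V^TC_j$, so $(1-\theta_k/a)\|V^TC_j\|\le\delta_j$. By (1), $1-\theta_k/a\ge c$. Since $\|V^TC_j\|=\|(I-C_jC_j^T)C_{j+1}\|$, part (b) follows.

For $j\ge1$ we have $(Z+X_j)^Tu_j=0$, which bounds $\beta_j$. For $1\le l\le m$ the vector $A^lu_j$ lies in $\mathcal S_j$, so
$$\|\Theta_jC_j^TA^{l-1}u_j-C_j^TA^lu_j\|=\|R_j^TA^lu_j\|\le\delta_j .$$
Induction from $C_j^Tu_j=0$ gives $\|C_j^TA^lu_j\|\le l\delta_j$. ∎

We now compare a run with standard GMRES($m$). For a unit vector $u$, let $\sigma(u)$ be the minimum of $\|g(A)u\|$ over $\deg g\le m$, $g(0)=1$. It is positive exactly when $u$ has at least $m+1$ nonzero components. The minimizer $p_u$ is then unique and analytic in $u$. As an orthogonal polynomial, it has $m$ simple zeros strictly between the extreme eigenvalues present in $u$. Hence $\|p_u\|\le K$, and its leading coefficient has modulus at least one.

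Since $\sigma$ is upper semicontinuous, the set $\{\sigma\ge s\}$ is compact for $s>0$. Therefore
$$\|g(A)u\|\ge c\|g\|\qquad\text{if }\sigma(u)\ge s,\ \deg g\le m.\tag{2}$$

Write $\sigma_j=\sigma(u_j)$ and $p_j=p_{u_j}$. Step 2 gives
$$u_{j+1}^Tg(A)u_j=\rho_j\,g(0)\qquad(\deg g\le m).\tag{3}$$
By the symmetry of $A$, this implies both
$$\|p_j(A)u_j-\rho_ju_{j+1}\|^2=\sigma_j^2-\rho_j^2,\qquad
\|p_{j+1}(A)u_{j+1}-\rho_ju_j\|^2=\sigma_{j+1}^2-\rho_j^2 .\tag{4}$$
In particular $\sigma_{j+1}\ge\rho_j$.

LEMMA 2. *Let the start be admissible, $j\ge1$, and $\sigma_j\ge s$. Then $\sigma_j^2-\rho_j^2\le K\delta_j^2$. If also $\delta_j\le c$, then $\dim\mathcal S_j=m+k$. With $U_j=[Au_j,\dots,A^mu_j]$ we then have*
$$\begin{aligned}\rho_ju_{j+1}&=g_j(A)u_j-(Z+X_j)\alpha_j,\\ Z+X_{j+1}&=(Z+X_j)\Gamma_j+U_j\Xi_j,\end{aligned}\tag{5}$$
*where $\deg g_j\le m$, $g_j(0)=1$, and*
$$\|g_j-p_j\|+\|\alpha_j\|+\|\Xi_j\|\le K\delta_j,\qquad \|\Gamma_j-I\|\le K\delta_j\beta_j .$$

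*Proof.* The first claim is trivial unless $\delta_j$ is small. In that case (2) and Lemma 1(c) give
$$\|(I-C_jC_j^T)g(A)u_j\|\ge c\|g\|\qquad(\deg g\le m).\tag{6}$$
So $[Z+X_j,U_j]$ is a basis of $\mathcal S_j$, and (5) holds with unique coefficients. Since $\rho_ju_{j+1}=(I-C_jC_j^T)g_j(A)u_j$, (6) bounds $\|g_j\|$. Lemma 1(c) then bounds $\alpha_j$ and gives
$$\sigma_j^2+\|(g_j-p_j)(A)u_j\|^2=\|g_j(A)u_j\|^2\le\rho_j^2+K\delta_j^2 .$$
With (2), this bounds both $\sigma_j^2-\rho_j^2$ and $g_j-p_j$. To bound $\Xi_j$, apply $I-C_jC_j^T$ to the second line of (5), and use (6) and Lemma 1(b). Applying $Z^T$ instead gives $\Gamma_j=I-Z^TU_j\Xi_j$. ∎

We call an iteration *linear* if no residual vanishes and $\limsup\rho_j>0$. This excludes only finite termination and superlinear convergence. Put
$$\epsilon_j^2=\delta_j^2+\delta_{j+1}^2+\sigma_{j+1}^2-\rho_j^2 .$$

LEMMA 3. *Let the start be admissible.*

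(a) *If $j\ge1$ and $\rho_j,\rho_{j+1}\ge s$, then $\|u_{j+2}-u_j\|\le K\epsilon_j$ and $\|p_{j+2}-p_j\|\le K\epsilon_j^2$.*

(b) *In a linear iteration, $\rho_j$ and $\sigma_j$ have a common limit $\rho>0$, $\sum\epsilon_j^2<\infty$, and $p_jp_{j+1}$ converges to a polynomial $Q$ of degree $2m$.*

(c) *If $b$ has at least $m+1$ nonzero components with index above $k$, the iteration is linear for all sufficiently small $X_0$.*

*Proof.* By (4) and Lemma 2, both $\rho_ju_j$ and $\rho_{j+1}u_{j+2}$ are within $K\epsilon_j$ of $p_{j+1}(A)u_{j+1}$. So $d=u_{j+2}-u_j$ satisfies $\|d\|\le K\epsilon_j$. Let $g=p_j-p_{j+2}$, so that $g(0)=0$. The orthogonality conditions for $p_{j+2}$ and $p_j$ give
$$\|g(A)u_{j+2}\|^2=u_{j+2}^Tp_j(A)g(A)u_{j+2}=2(p_j(A)u_j)^Tg(A)d+d^Tp_j(A)g(A)d .$$
By (3) for runs $j$ and $j+1$, $u_{j+1}^Tg(A)d=0$. We may therefore replace $p_j(A)u_j$ by $p_j(A)u_j-\rho_ju_{j+1}$, which has norm at most $K\delta_j$. The right side is thus at most $K\epsilon_j^2\|g\|$, and (2) proves (a).

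Whenever $\rho_j\ge s$, Lemma 2 gives
$$\rho_{j+1}^2\ge\sigma_{j+1}^2-K\delta_{j+1}^2\ge\rho_j^2-K\delta_{j+1}^2 .\tag{7}$$
For (b), take $0<2s<\limsup\rho_j$. Starting (7) at a late run with $\rho_j\ge2s$ shows that all later ratios are at least $s$. Then (7) shows that $\rho_j$ converges, and that $\sum\epsilon_j^2<\infty$ by telescoping. Hence $\sigma_j$ has the same limit, and by (a) the even and the odd $p_j$ converge.

For (c), at $X_0=0$ we have $\dim\mathcal S_0=m+k$ and $\rho_0>0$. By continuity there is $s>0$ with $\rho_0\ge2s$ for small $X_0$. If also $K\Delta_0\le3s^2$, then (7) keeps every $\rho_j\ge s$. ∎

The linear equations themselves cause no difficulty. Let $q$ minimize $\max_{i>k}|q(\lambda_i)|$ subject to $\deg q\le m$ and $q(0)=1$, and call the minimum $E$. By alternation, $q$ has $m$ zeros in $(a,\lambda_n)$, so $0<q\le1$ on $[0,a]$. For an admissible start,
$$\rho_j^2\le\|q(A)u_j\|^2\le E^2+\beta_j^2\le E^2+\Delta_0\qquad(j\ge1).\tag{8}$$

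We will also use an elementary fact. Let $0\le\gamma<1$ and $t_j\ge0$. If $t_{j+1}\le\gamma t_j+d_j$ for $1\le j<J$, the triangle inequality in $\ell^2$ gives
$$\sum_{j=1}^Jt_j^2\le(1-\gamma)^{-2}\Big(t_1^2+\sum_{j<J}d_j^2\Big).\tag{9}$$
If instead $t_j\le\gamma t_{j+1}+d_j$, the same bound holds with $t_J$ in place of $t_1$.

## 3. Runs near the exact eigenvectors.

The first two lemmas show that finitely many runs collapse only a few directions in the data. The third shows that linear iterations with convergent eigenvectors must enter a set of small dimension.

LEMMA 4. *Let $X_0=0$, and let $b\perp\mathcal Z$ have at least $m+1$ nonzero components. Each map $(r_j,X_j)\mapsto(r_{j+1},X_{j+1})$ is analytic near this iteration. To first order, $X_{j+1}$ does not depend on the change in $r_j$. Its $l$th column is, to first order, the projection of the $l$th column of $X_j$ orthogonally to $\mathcal L_j=A\mathcal K_m(r_j)$, in the inner product on $\mathcal Z^\perp$ defined by $B_l=\lambda_l^{-1}I-A^{-1}$. For every $J\ge1$, the derivative of $X_J$ with respect to $X_0$ has a kernel of dimension $mk$.*

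*Proof.* Along this iteration $X_j=0$, and the residuals are those of GMRES($m$). By (4) all $\sigma_j$ are positive, so $\mathcal S_j=\mathcal Z\oplus\mathcal L_j$ has dimension $m+k$. The retained Ritz values are separated from the others, and this gives analyticity.

Use dots for derivatives. Differentiating the second line of (5) at $\Gamma_j=I$, $\Xi_j=0$ shows that the columns of $\dot X_{j+1}-\dot X_j$ lie in $\mathcal L_j$. The Ritz condition has the form
$$A^{-1}(Z+X_{j+1})-(Z+X_{j+1})M\perp\mathcal S_j .$$
The left side vanishes at the base point, where $M=\operatorname{diag}(\lambda_l^{-1})$. Differentiating shows that $B_l$ times the $l$th column of $\dot X_{j+1}$ is orthogonal to $\mathcal L_j$. This identifies the projection.

For each column, the first projection has a kernel of dimension $m$. It remains to show that no nonzero vector in $\mathcal L_{j+1}$ is $B_l$-orthogonal to $\mathcal L_j$. Write such a vector as $g(A)u_{j+1}$, with $g(0)=0$ and $\deg g=d$, $1\le d\le m$. Its inner product with $A^{m+1-d}u_j\in\mathcal L_j$ is $u_{j+1}^Th(A)u_j$, where
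$$h(x)=g(x)(x/\lambda_l-1)x^{m-d}.$$
This polynomial has degree $m+1$ and vanishes at zero. By (3), the inner product is a nonzero multiple of $u_{j+1}^TAp_j(A)u_j=\rho_ju_{j+1}^TAu_{j+1}>0$. ∎

LEMMA 5. *Let $l\ge0$ and $n\ge m+l+2$. For $w$ with at least $m+l+1$ nonzero components, factor its* GMRES($m+l$) *residual polynomial as $f\phi$, where $\phi$ has the $m$ largest zeros and $f(0)=\phi(0)=1$. Every iterate of the map $w\mapsto\phi(A)w$ is defined and has nonsingular derivative almost everywhere. In particular, preimages of null sets are null.*

*Proof.* The map is analytic. Its domain is connected, because the complement is a finite union of subspaces of codimension at least two. So it suffices to find one point where the derivative of the map is nonsingular. The claim for the iterates then follows by induction.

Consider vectors with positive components on a fixed set of $m+l+1$ indices and zeros elsewhere. Let $L_i$ be the Lagrange polynomials for those eigenvalues. Put $p=f\phi$ and $\mu=\|p(A)w\|^2$. Orthogonality gives $w_i^2p(\lambda_i)=\mu L_i(0)$, so the squared components of the image are
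$$\mu L_i(0)\,\phi(\lambda_i)/f(\lambda_i).$$
These $m+l+1$ values determine the rational function $\mu\phi/f$ of type $(m,l)$. Since $f$ and $\phi$ are coprime, they determine $\phi$ and then $w$. So the map is injective on this face. By the constant rank theorem, its derivative along the face is nonsingular on a dense open subset.

The polynomial $\phi$ depends only on the squares of the components. Hence the full derivative is block diagonal, and its remaining entries are the values $\phi(\lambda)$ at the other eigenvalues. These are generically nonzero, because $p(\lambda)=\mu\sum_iL_i(0)L_i(\lambda)/w_i^2$. ∎

For $j\ge1$, let $v_j$ be the normalized projection of $r_j$ onto $\mathcal Z^\perp$. Then $r_j$ is a positive multiple of $v_j-ZX_j^Tv_j$. So the *state* $(v_j,X_j)$ determines the later states.

LEMMA 6. *There is a set $\mathcal E$ of states, of Hausdorff dimension at most $n-k-1+4mk$, such that every admissible linear iteration with $X_j\to0$ enters $\mathcal E$.*

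*Proof.* For a unit vector $v\perp\mathcal Z$ with $\sigma(v)>0$, put
$$v^+=\frac{p_v(A)v}{\sigma(v)},\qquad G_v=\frac{p_v\,p_{v^+}}{\sigma(v)\sigma(v^+)},\qquad \Phi(v)=G_v(A)v .$$
Thus $\Phi$ performs two normalized runs of GMRES($m$).

Consider an iteration as in the statement. By Lemma 3, every limit point $v$ of the $u_j$ satisfies
$$v\perp\mathcal Z,\qquad \sigma(v)=\rho,\qquad G_v=Q/\rho^2,\qquad \Phi(v)=v .$$
At the smallest eigenvalue present in $v$, $Q$ equals $\rho^2$, and all zeros of $Q$ lie to the right of that eigenvalue. So $Q(\lambda_i)>\rho^2$ for $i\le k$. By (4) and Lemma 2, there is $\gamma<1$ with $\beta_j\le\gamma\beta_{j+2}+K(\delta_j+\delta_{j+1})$ for large $j$. By (9), the sequence
$$d_j=\delta_j+\delta_{j+1}+\beta_j+\beta_{j+1}$$
is square summable.

Divide the indices $i>k$ into sets $I_<$, $I_=$, $I_>$ according as $|Q(\lambda_i)|$ is less than, equal to, or greater than $\rho^2$. Since $Q$ has degree $2m$, the set $I_=$ has at most $4m$ elements.

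*Step 1: single rows.* Fix $i>k$, and put $\eta_j=z_i^Tu_j$ and $\xi_j=z_i^TX_j$. Two applications of (5) give
$$\begin{aligned}\eta_{j+2}&=\big(Q(\lambda_i)/\rho^2+o(1)\big)\eta_j+O(d_j\|\xi_j\|),\\ \xi_{j+2}&=\xi_j+O\big(d_j^2\|\xi_j\|+d_j|\eta_j|\big).\end{aligned}\tag{10}$$
In this step $j$ is large and even, and $t_j=|\eta_j|/\|\xi_j\|$. It is impossible for $\xi_j$ to be eventually nonzero with $\sum t_j^2<\infty$. For then
$$\|\xi_{j+2}\|\ge\big(1-Kd_j(d_j+t_j)\big)\|\xi_j\|$$
would keep $\xi_j$ away from zero, contrary to $X_j\to0$.

Let $i\in I_<$. If $|\eta_j|<\|\xi_j\|$ for one large $j$, then (10) gives $\xi_{j+2}\ne0$ and $t_{j+2}\le\gamma t_j+Kd_j<1$, for some fixed $\gamma<1$. This continues forever, and (9) puts us in the impossible case. Hence
$$\|\xi_j\|\le|\eta_j|\qquad(i\in I_<,\ j\text{ large and even}).\tag{11}$$

Let $i\in I_>$. If $|\eta_j|>\|\xi_j\|$ for one large $j$, this persists and $\eta_j$ grows geometrically, although $|\eta_j|\le1$. So $|\eta_j|\le\|\xi_j\|$ eventually. If some late $\xi_j$ is nonzero, then so are all later ones, and (10) gives $t_j\le\gamma t_{j+2}+Kd_j$ with $t_j\le1$. Again (9) gives the impossible case. Hence the rows in $I_>$ eventually vanish in both $u_j$ and $X_j$. They then stay zero, and we delete these coordinates.

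*Step 2: nearby orbits separate slowly.* Choose rational $s>0$ and $0<\gamma<1$ so that the limit points of the states lie in the compact set
$$\mathcal F=\{(v,0):\ \sigma(v)\ge s,\ \Phi(v)=v,\ |G_v(\lambda_i)|\le\gamma\text{ on }I_<,\ |G_v(\lambda_i)|\le1\text{ on }I_=\}.$$
Only countably many sets $\mathcal F$ arise from the choices of $s$, $\gamma$, and the index sets. In the rest of the proof, constants may depend on $\mathcal F$.

Let $H$ be the map that advances a state by two runs. Extend $H$, $\Phi$, and $G$ to nonunit $v$ by normalizing $v$ first. Then $H$ is analytic near $\mathcal F$ and fixes each of its points.

We claim that the derivative $H'$ has spectral radius at most one on $\mathcal F$. By Lemma 4 it is block triangular. The block for each column of $X$ is a product of two projections that are orthogonal in the same inner product, so it has spectral radius at most one. The other block is $\Phi'$.

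For standard GMRES started at $u_1=v$, Lemma 3(a) gives $\|G_{\Phi(v)}-G_v\|\le K(\sigma_4^2-\sigma_1^2)$. The right side is a smooth nonnegative function of $v$ that vanishes at a fixed point, so it vanishes there to second order. Thus $G'\Phi'=G'$ at a fixed point, where primes denote derivatives in $v$. Suppose $\Phi'w=\mu w$ with $w\neq0$ and $\mu\ne0,1$. Then $w$ is tangent to the unit sphere and $G'w=0$. Hence $\mu w=G_v(A)w$, and $|\mu|\le1$. This proves the claim.

Fix numbers with $\gamma<\gamma_1<\omega\gamma_1<\gamma_2<1$. By Schur triangularization, the powers of $H'$ grow at most polynomially, uniformly on $\mathcal F$. So there are $N$ and $d>0$ such that the derivative of $H^N$ has operator norm at most $\omega^N$ within distance $2d$ of $\mathcal F$.

Take two $H$-orbits $x_j,\hat x_j$ that stay within a small distance $\tau\le d$ of $\mathcal F$. In $N$ steps, $\min(d,\|x_j-\hat x_j\|)$ grows by at most the factor $\omega^N$. The orbits are bounded and $H$ is Lipschitz near $\mathcal F$, so
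$$\|x_j-\hat x_j\|\le K\omega^j\|x_0-\hat x_0\|,\tag{12}$$
with $K$ independent of $\tau$.

*Step 3: a Lipschitz graph.* We finish with a cone estimate of the kind used for stable manifolds. Now let $\eta$ and $\xi$ collect all rows in $I_<$ of $v$ and $X$. Both vanish on $\mathcal F$. By (5), $H$ sends $(\eta,\xi)$ to $T(x)(\eta,\xi)$, where the matrix $T(x)$ is analytic in the state $x$. On $\mathcal F$, this matrix multiplies $\eta$ by $\operatorname{diag}(G_v(\lambda_i))$ and leaves $\xi$ unchanged.

Let $\mathcal N$ be the set of states whose entire forward $H$-orbit stays within $\tau$ of $\mathcal F$ and satisfies $\|\xi\|\le\|\eta\|$. By (11), our iteration enters $\mathcal N$, whatever $\tau>0$ is. For small $\tau$, orbits in $\mathcal N$ satisfy
$$\|\xi_j\|\le\|\eta_j\|\le\tau\gamma_1^j .\tag{13}$$

For two such orbits put $h_j=\|\xi_j-\hat\xi_j\|-\|\eta_j-\hat\eta_j\|$. Their difference in $(\eta,\xi)$ is multiplied by $T(x_j)$ and receives the extra term $(T(x_j)-T(\hat x_j))(\hat\eta_j,\hat\xi_j)$. By (12) and (13), for small $\tau$,
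$$\begin{aligned}h_{j+1}&\ge(1-K\tau)\|\xi_j-\hat\xi_j\|-(\gamma+K\tau)\|\eta_j-\hat\eta_j\|-K\tau(\omega\gamma_1)^j\|x_0-\hat x_0\|\\
&\ge\gamma_2h_j-K\tau(\omega\gamma_1)^j\|x_0-\hat x_0\| .\end{aligned}$$
Divide by $\gamma_2^{j+1}$ and sum. Since $h_j/\gamma_2^j\to0$ by (13), we obtain
$$\|\xi_0-\hat\xi_0\|\le\|\eta_0-\hat\eta_0\|+K\tau\|x_0-\hat x_0\| .$$

Fix $\tau$ with $K\tau\le1/2$. On $\mathcal N$, $\xi$ is then a Lipschitz function of the remaining coordinates. These are the unit vector $v$ and at most $4m$ rows of $X$. So $\mathcal N$ has dimension at most $n-k-1+4mk$. Let $\mathcal E$ be the union of these countably many sets. ∎

## 4. Limits on improving the eigenvectors.

The first theorem allows the initial error to range over any sufficiently large linear space. This generality is needed because the vectors produced by an earlier system have a special form.

THEOREM 1. *Let $A$ be real symmetric positive definite with simple eigenvalues. Let $\mathcal X$ be a linear space of $n$ by $k$ matrices satisfying $Z^TX=0$, with $\dim\mathcal X>5mk$. For almost every $(b,X_0)\in\mathbb R^n\times\mathcal X$ with $X_0$ admissible, the following holds: if the iteration is linear, then*
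$$\inf_j\|X_j\|>0 .$$

*Proof.* Fix $J\ge1$. Let $\Psi$ map $(b,X_0)$ to $((I-ZZ^T)r_J,X_J)$. Call a point regular if $\dim\mathcal S_j=m+k$ for all $j<J$. The map $\Psi$ is analytic near each regular point.

The hypothesis implies $n-k>5m$. Apply Lemma 5, with $l=0$, to the restriction of $A$ to $\mathcal Z^\perp$. It gives $b_*\in\mathcal Z^\perp$ at which $J$ runs of GMRES($m$) have nonsingular derivative within $\mathcal Z^\perp$. By Lemma 4, the point $(b_*,0)$ is regular, $\Psi'$ is block triangular there, and
$$\operatorname{rank}\Psi'\ge n-k+\dim\mathcal X-mk>n-k+4mk .\tag{14}$$

We show that almost every point is regular and satisfies (14). A line through $(b_*,0)$ meets the convex domain in an open interval. Suppose that $r_j$ and $X_j$ have analytic extensions to this interval, with $X_j$ admissible throughout. The matrix $[Z+X_j,Ar_j,\dots,A^mr_j]$ has full rank off a discrete set. The projector $P_j$ is meromorphic and bounded on the interval, so it extends analytically. Its range still contains that of $Z+X_j$. Hence the $k$th largest eigenvalue of $P_jA^{-1}P_j$ exceeds $1/a$, and the next one does not. It follows that $r_{j+1}$ and $X_{j+1}$ also extend analytically, with $X_{j+1}$ admissible.

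Each run is a rational map $(r,X)\mapsto(r,P)$ followed by a map that is analytic wherever this eigenvalue gap is present. By the chain rule, all entries of $\Psi'$ are meromorphic along the interval. A minor that is nonzero at $(b_*,0)$ therefore vanishes only on a discrete set. Integration in polar coordinates about $(b_*,0)$ proves the assertion.

The set $\{(tv,X):t>0,\ (v,X)\in\mathcal E\}$ has dimension at most $n-k+4mk$. Near a point satisfying (14), $\Psi$ followed by a suitable linear projection is a submersion into $\mathbb R^{n-k+4mk+1}$. The projection of this set is null there, so its preimage is null. Take the union over $J$ and apply Lemma 6. ∎

When $n-k>5m$, the theorem applies to the space of all error matrices. By Lemma 3(c), linearity is automatic for almost every $b$ once the inherited vectors are accurate enough.

We now let the method generate those vectors itself. As in [4], the first system begins with a standard run of dimension $m+k$, from which the first harmonic Ritz vectors are taken.

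THEOREM 2. *Let $A$ be real symmetric positive definite with simple eigenvalues, and let $n>k+5mk$. For almost every pair $(b^{(1)},b)$ the following statements hold.*

(a) *The spaces $\mathcal Y^{(J)}$ obtained after $J$ runs on $Ax=b^{(1)}$ converge to $\mathcal Z$.*

(b) *For every sufficiently large $J$, the iteration for $Ax=b$ started from $\mathcal Y_0=\mathcal Y^{(J)}$ never terminates and has $\inf_j\|X_j\|>0$. In particular, at least one harmonic Ritz value $\theta_l$ converges to a limit strictly above $\lambda_l$.*

*Proof.* We recall the Krylov structure from [5]. Suppose a run searches $\mathcal K_{m+k}(w)$, and its starting residual lies in $w+A\mathcal K_{m+k}(w)$. This holds initially with $w=b^{(1)}$. Use the notation of Lemma 5 with $l=k$, and put $w^+=\phi(A)w$. The harmonic Ritz values are the zeros of $f\phi$. The new residual is $r=f(A)w^+$, and the retained vectors are
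$$y_l=\prod_{i\le k,\ i\ne l}(I-A/\theta_i)\,w^+,\qquad\text{so that}\qquad (I-A/\theta_l)y_l=r .\tag{15}$$
They span $\mathcal K_k(w^+)$, and the next run has the same form with $w^+$ in place of $w$. So $\mathcal Y^{(J)}=\mathcal K_k(w^{(J)})$, where $w^{(J)}$ is the $J$th iterate of the map in Lemma 5. For almost every $b^{(1)}$, all components of all $w^{(J)}$ are nonzero.

Part (a) is the harmonic analogue of Sorensen's convergence result [10], and we include a short proof. By (15), the columns of $R_j$ are multiples of $u_j$. Also $\|P_ju_j\|\ge u_j^TAu_j/\|Au_j\|\ge\lambda_1$. Hence
$$\|R_j\|\le\delta_j/\lambda_1\to0 .\tag{16}$$
So the $\theta_l$ decrease to distinct eigenvalues, and the directions of the $y_l$ approach the corresponding eigenvectors.

Suppose $\theta_k\to\lambda_p$ with $p>k$. Then some $\lambda_i$ with $i\le k$ is not among the limits. Every zero of every $\phi$ exceeds $\lambda_p$, so $|z_i^Tw^{(J)}|/|z_p^Tw^{(J)}|$ is nondecreasing. By (15), $|z_i^Ty_k|/|z_p^Ty_k|$ is eventually bounded away from zero. This contradicts the convergence of the direction of $y_k$ to $z_p$, and (a) follows.

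For (b), write $w=Ze+t$, with $t\perp\mathcal Z$ and all $e_l\ne0$. Let $L_l$ be the Lagrange polynomials for $\lambda_1,\dots,\lambda_k$. The error matrix of $\mathcal K_k(w)$ has columns
$$L_l(A)At/(e_l\lambda_l),\qquad l=1,\dots,k .$$
For fixed $e$ this is an injective linear function of $t$, and its range has dimension $n-k>5mk$.

Consider the Borel set of pairs $(w,b)$ for which the iteration from $\mathcal K_k(w)$ is admissible, is linear, and has $X_j\to0$. It is null by Theorem 1 and Fubini's theorem. By Lemma 5, for almost every $(b^{(1)},b)$ none of the pairs $(w^{(J)},b)$ belongs to it. For large $J$ the second iteration is admissible and linear, by (a) and Lemma 3(c). So $\inf\|X_j\|>0$. The last claim follows from (1) and $\Delta_j\ge\|X_j\|^2$. ∎

These theorems do not say how much of the error remains. The next one shows that nearly all of it can remain, in every one of the $k$ vectors.

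It assumes that the polynomial $q$ in (8) has exactly $m+1$ extremal points. This is always true for $m=1$. For general $m$ it fails only within a proper algebraic set of spectra, since $m+2$ extremal points force a divided difference of a nonconstant sign vector to vanish.

THEOREM 3. *Let $A$ be real symmetric positive definite with simple eigenvalues, and let $n\ge m+k+2$. Suppose $I_*=\{i>k:|q(\lambda_i)|=E\}$ has $m+1$ elements. Let $\Pi$ be the orthogonal projector onto the span of the $z_i$ with $i>k$ and $i\notin I_*$. For every $\varepsilon>0$ there are $\tau>0$ and a nonempty open set of right-hand sides for which, whenever $\|X_0\|\le\tau$,*
$$|\rho_j-E|\le\varepsilon\quad\text{and}\quad\|\Pi(X_j-X_0)\|\le\varepsilon\|X_0\|\qquad\text{for all }j,$$
*while $(I-\Pi)X_j\to0$.*

*Proof.* We may assume $\varepsilon<E/2$. Let $L_i$, $i\in I_*$, be the Lagrange polynomials for the extremal eigenvalues, and put $\ell_i=L_i(0)$. Both $\ell_i$ and $q(\lambda_i)$ alternate in sign, and $\sum\ell_iq(\lambda_i)=1$. So $q(\lambda_i)=E\operatorname{sign}\ell_i$ and $E\sum|\ell_i|=1$. The zeros of $q$ lie above the first extremal point, so $q(\lambda_i)>E$ for $i\le k$.

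Let $u_*$ have components $\pm(E|\ell_i|)^{1/2}$ on $I_*$ and zeros elsewhere. Then $u_*^Tq(A)g(A)u_*=E^2g(0)$ for $\deg g\le m$. Hence $p_{u_*}=q$ and $\sigma(u_*)=E$. The vector $q(A)u_*/E$ has the same form as $u_*$.

Let $\nu_j$ be the norm of the part of $u_j$ outside $I_*$. Let $\chi_j$ be the vector with entries $\log((z_i^Tu_j)^2/|\ell_i|)$, $i\in I_*$, with their mean subtracted. Put $\kappa_j=\|\chi_j\|+\nu_j$. If $\kappa_j$ is small, then $u_j$ is near one of the vectors $u_*$.

By continuity and Lemma 2, there are $\kappa>0$ and $\gamma<1$ with the following property. If $\Delta_0$ is small, $j\ge1$, and $\kappa_j\le\kappa$, then $|\rho_j-E|\le\varepsilon$ and
$$|p_j(\lambda_i)|\le\gamma\rho_j\quad(i>k,\ i\notin I_*),\qquad \gamma\,p_j(\lambda_i)\ge\rho_j\quad(i\le k).$$
By (4), such a run satisfies
$$\|\Pi u_{j+1}\|\le\gamma\|\Pi u_j\|+K\delta_j,\qquad \beta_j\le\gamma\beta_{j+1}+K\delta_j .$$
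Suppose $\kappa_j\le\kappa$ for $1\le j<J$. Since $\beta_J^2\le\Delta_0$, (9) gives
$$\sum_{j=1}^J\nu_j^2\le K(\nu_1^2+\Delta_0).\tag{17}$$
Taking $g=L_i$ in (3) gives
$$(z_i^Tu_{j+1})(z_i^Tu_j)=\rho_j\ell_i+O(\nu_j\nu_{j+1}),$$
so $\chi_{j+1}=-\chi_j+O(\nu_j\nu_{j+1})$. Thus $\|\chi_J\|\le\|\chi_1\|+K(\nu_1^2+\Delta_0)$. If $\kappa_1$ and $\Delta_0$ are small enough, independently of $J$, then $\kappa_J\le\kappa$. By induction, (17) holds for all $J$.

Now (5) and the Cauchy–Schwarz inequality give
$$\sum_{j\ge1}\|\Pi(X_{j+1}-X_j)\|\le K\sum_{j\ge1}\delta_j\nu_j\le K\|X_0\|(\nu_1^2+\Delta_0)^{1/2}.\tag{18}$$

It remains to treat the first run. As $(b,X_0)\to(u_*,0)$, we have $\rho_0\to E$ and $\kappa_1\to0$. The analytic function $\Pi(X_1-X_0)$ vanishes when $X_0=0$. By Lemma 4 its derivative in $X_0$ vanishes at $(u_*,0)$, because $\Pi A\mathcal K_m(u_*)=0$. So on a small neighborhood of $(u_*,0)$, both $\|\Pi(X_1-X_0)\|$ and (18) are at most $\varepsilon\|X_0\|/2$.

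Finally, $C_j^TL_i(A)u_j\to0$ by Lemma 1(c). Since $\nu_j\to0$ and $|z_i^Tu_j|\ge c$, this gives $C_j^Tz_i\to0$ for $i\in I_*$. Hence those rows of $X_j$ tend to zero. ∎

## 5. Examples.

*Example 1.* Let $A=\operatorname{diag}(1,2,\dots,1000)$, $m=21$, and $k=4$. These are the eigenvalues and parameters of the first example in [4]. Here $5mk=420<996$, so Theorem 2 applies. With probability one for two independent Gaussian right-hand sides, staying with the first system gives all four eigenvectors in the limit. Any sufficiently late change to the second system prevents this.

*Example 2.* Use the same matrix with $m=2$ and $k=1$. The extremal eigenvalues of $q$ are $2$, $501$, and $1000$. For the right-hand sides in Theorem 3, the method removes these three components of a small error. The other 996 components together change by at most $\varepsilon\|X_0\|$. If the three components are absent at the start, then $\|X_j\|\ge(1-\varepsilon)\|X_0\|$ for every $j$.

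*Example 3.* The condition $n\ge m+k+2$ in Theorem 3 gives the smallest order at which error can remain. Let $n=m+k+1$, and take any admissible linear iteration. By Lemma 2, late runs have $\dim\mathcal S_j=n-1$. The columns of $R_{j+1}$ are orthogonal to $\mathcal S_j$, so they are multiples of $u_{j+1}$. Then (16) applies. The only admissible invariant subspace is $\mathcal Z$, so $X_j\to0$.

## 6. The test for discarding eigenvectors.

Morgan [4, §5] proposes a test for recognizing unhelpful vectors, and cautions that it may not suit every problem. Take $k=1$. Let $\sigma_j^-$ be the residual ratio after $m-1$ Krylov steps of run $j$. Let $e_j=\|Ay-(y^TAy)y\|$ for a unit vector $y\in\mathcal Y_j$. His conditions (17) and (18) discard the vector when
$$\sigma_j-\rho_j<0.2(\sigma_j^--\sigma_j)\qquad\text{and}\qquad\log(e_j/e_{j+1})<0.1\log(1/\rho_j).\tag{19}$$

COROLLARY. *Let $k=1$. In every admissible linear iteration with $\inf\|X_j\|>0$, and in particular in Theorem 2(b), both inequalities in* (19) *hold for all large $j$.*

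*Proof.* Put $\omega=(\lambda_n-\lambda_1)/(\lambda_n+\lambda_1)<1$. One Richardson step shows that $\rho_j\le\sigma_j\le\omega\sigma_j^-\le\omega$. Since $\sigma_j\to\rho>0$, both right sides in (19) stay away from zero. By Lemma 3, $\sigma_j-\rho_j\to0$.

The spaces $\mathcal Y_j$ lie in the compact set where $\Delta\le\Delta_0$ and $\|X\|\ge\inf_j\|X_j\|$. No space in this set is spanned by an eigenvector, so the eigenvector residual is continuous and bounded below there. By Lemma 1(b), the distance between consecutive spaces tends to zero. Hence $e_j/e_{j+1}\to1$. ∎

So the test eventually declares such a vector unhelpful even when $\Delta_0$ is tiny. In that case (8) shows that the vector gives nearly the same guarantee as the exact eigenvector.

## 7. Conclusion.

For positive definite matrices with simple eigenvalues and $n>k+5mk$, convergence of the eigenvectors in Morgan's method depends on their connection with the current residual. After a late change of right-hand side, convergence almost surely fails. For generic spectra and an open set of right-hand sides, only $m+1$ components of a small error are removed. This supports the practice in [7] of refining the vectors on the first system when high accuracy is wanted.

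Some questions remain. For $k>1$, Theorems 1 and 2 show that the space fails to converge, but not that each of its vectors does. Theorem 1 does not cover superlinearly convergent iterations from rough initial vectors, and the number $5mk$ is probably not the best possible. The proofs use symmetry through (4). They do not cover nonsymmetric matrices or the projected Krylov subspaces of GCRO-DR.
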